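# DISCRETE GRADIENT DESCENT ON $|f|$ CAN END IN CHAOS OR IN A SINGLE LONG CYCLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth function on $\mathbb R^n$ with regular zero set $M$. Cooper observed that gradient descent on $L_1=|f|$, with a small fixed step size $\tau$, bounces across $M$ while drifting to a minimum of $K=|\nabla f|^2$ on $M$. We ask what it does after it arrives. For runs started near a nondegenerate local minimum, the answer depends on $\kappa(c)$, the local minimum value of $K$ on the level set $f=c$. If $\kappa''(0)<0$, then for every sufficiently small $\tau$ almost every run is chaotic: its sequence of signs of $f$ has positive entropy. Under an explicit genericity condition we compute this entropy to leading order. If $\kappa''(0)>0$ and the same condition holds, all runs have one common limit set, and their signs are asymptotically coded by a circle rotation. If also $\kappa'(0)\ne0$, this limit set is a cycle whose length is at least of order $1/\tau$, except for a set of step sizes of Hausdorff dimension zero.

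## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, with $n\ge2$ and $\nabla f\neq0$ on $M=f^{-1}(0)$. Cooper [C18] found two phases in gradient descent on $L_1=|f|$ with step size $\tau$. The iterates first approach $M$. They then bounce across it, and the bouncing carries them toward a minimum $p_*$ of $K=|\nabla f|^2$ on $M$. In the approximation used there, the distance to $M$ repeats after two steps.

The steps do not shrink, so the process cannot stop at $p_*$. What does it do for the rest of time? One might expect it to settle on two points, one on each side of $M$. We will see that this is impossible for small $\tau$ unless $\nabla K(p_*)=0$.

Suppose that $p_*$ is nondegenerate, and let $\kappa(c)$ be the least value of $K$ near $p_*$ on the level set $f=c$. If $f$ is the residual of a model, $\kappa$ records how the sharpness of the flattest fit varies with the target. For small $\tau$ and starting points near $p_*$, we compute all Lyapunov exponents to leading order (Theorem 1). When $\kappa''(0)\ne0$, the largest has the sign of $\kappa''(0)$.

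In the concave case, almost every run has positive entropy. At a generic minimum, in a sense defined below, the entropy is an explicit multiple of $\tau^2$, up to $O(\tau^3)$ (Theorem 2). For example, this happens near the flattest fit of one tanh neuron to one positive label, at every sufficiently small step size.

In the generic convex case, the process behaves like a map of the circle, whatever the dimension. It has one rotation number and one limit set, which is a cycle or a Cantor set (Theorem 3). If $\kappa'(0)\ne0$, the rotation number is a devil's staircase in $\tau$ (Theorem 4). The proof rests on an order between runs: the difference between the numbers of steps that two runs have taken on the positive side of $M$ can change sign only finitely often.

**1.1. Earlier work.** Arora, Li and Panigrahi [ALP22] proved a limit theorem for the second phase, in any codimension, for slightly perturbed iterates over $O(\tau^{-2})$ steps. Josz [J26] uses conserved quantities to prove stability of flat minima, and our trapping argument is of that kind. The correction $\tau^2\nabla K/4$ is familiar from backward error analysis [BD21]. These results locate the iterates but do not describe their final motion. Chaos in gradient descent is well known at large step sizes; see for example [LM25]. Glendinning and Kowalczyk [GK10] found chaos at arbitrarily small sampling times in planar switched systems.

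For interval maps with one jump, the devil's staircase and the alternative between locking and chaos are classical [NS72, K80]. Exceptional parameter sets of dimension zero appear in [LN17, G22]. In higher dimensions, rotation codings were obtained by Gambaudo and coauthors under a quasi-contraction hypothesis (see [GAK17, §6]), and [GP24] gives criteria for typical convergence to finitely many cycles. Our argument does not use that hypothesis, and it gives a unique limit set. The idea of bounding entropy by expansion plus local multiplicity, used in Section 4, comes from [B97, KR06].

## 2. The end of discrete gradient descent for $L_1=|f|$: theory

An *orbit* is a sequence satisfying

$$p_{t+1}=p_t-\tau\sigma_t\nabla f(p_t),\qquad \sigma_t=\operatorname{sgn}f(p_t),\tag{2.1}$$

where $\operatorname{sgn}0=+1$. In a *relaxed orbit*, either sign may be used when $p_t\in M$. A *cycle* is a periodic relaxed orbit. We write $P_t$ for the number of $s<t$ with $\sigma_s=+1$.

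Fix a nondegenerate local minimum $p_*$ of $K|_M$. Define $g$, $\lambda$ and $A$ by

$$g=\nabla f(p_*),\qquad \nabla K(p_*)=\lambda g,\qquad A=\nabla^2(K-\lambda f)(p_*).$$

Nondegeneracy means that $A$ is positive definite on the tangent space $g^\perp$. Let $a_1\le\dots\le a_n$ be the eigenvalues of $A$ on all of $\mathbb R^n$, so that $a_2>0$. Let $e_i$ be corresponding orthonormal eigenvectors, and put $v^i=\langle v,e_i\rangle$.

We call $p_*$ *generic* if no eigenvector of $A$ lies in $g^\perp$. In that case the $a_i$ are distinct.

By the implicit function theorem, $p_*$ continues to a local minimum $p(c)$ of $K$ on $\{f=c\}$. Put $\kappa(c)=K(p(c))$. The Lagrange multiplier at $p(c)$ is $\kappa'(c)$, so $\lambda=\kappa'(0)$. Differentiating the Lagrange equations gives

$$Ap'(0)=\kappa''(0)\,g,\qquad \langle g,p'(0)\rangle=1.\tag{2.2}$$

Thus $p'(0)$ is $A$-orthogonal to $g^\perp$, and $\langle p'(0),Ap'(0)\rangle=\kappa''(0)$. By Sylvester's law of inertia, *$a_1$ has the sign of $\kappa''(0)$.*

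Throughout, $\varepsilon=\tau^2/4$. In estimates, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $f$ and $p_*$.

**Theorem 1.** *There is a neighborhood $U$ of $p_*$ such that, for all sufficiently small $\tau$, every orbit starting in $U$ has the following properties.*

*(a) $|p_t-p_*|\le C\tau$ for all $t\ge C\tau^{-2}\log(1/\tau)$.*

*(b) Let $s_1(t)\ge\dots\ge s_n(t)$ be the singular values of $\partial p_t/\partial p_0$, computed with the signs held fixed. For all large $t$,*
$$\frac1t\log s_i(t)=-\frac{a_i}{4}\tau^2+O(\tau^3).$$

*(c) For all large $t$, we have $P_t/t=\frac12-\frac{\lambda\tau}{8}+O(\tau^2)$. In particular, if $\lambda\ne0$, the signs do not eventually alternate.*

**Proof.** *Step 1: coordinates.* Parametrize $M$ near $p_*$ by $z\in g^\perp$, with derivative at $0$ the inclusion. Flow from the point labeled $z$ for time $h$ along $\nabla f$, and give the resulting point $p$ the coordinate $\Phi(p)=z+hg$. Then
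$$\Phi(p_*)=0,\qquad D\Phi(p_*)=I,\qquad D\Phi\,\nabla f=g.$$
We regard $h$ as the linear function $h(v)=\langle g,v\rangle/|g|^2$. The sign of $f$ is that of $h\circ\Phi$.

Differentiating $D\Phi\,\nabla f=g$ along $\nabla f$ gives $D^2\Phi[\nabla f,\nabla f]=-\frac12D\Phi\,\nabla K$. By Taylor's theorem, $\zeta_t=\Phi(p_t)$ therefore satisfies

$$\zeta_{t+1}=\zeta_t-\sigma_t\tau g-\varepsilon\big(\lambda g+X(\zeta_t)\big)+\sigma_t\tau^3R(\zeta_t,\sigma_t\tau).\tag{2.3}$$

Here $R$ is smooth, and $X$ is the vector field $\nabla(K-\lambda f)$ in the new coordinates. Hence $X(\zeta)=A\zeta+O(|\zeta|^2)$.

*Step 2: trapping.* Write $\zeta_t=z_t+h_tg$. Since $A$ is positive definite on $g^\perp$, there are $c_0,C_0>0$ such that, near $0$,
$$|h_{t+1}|\le\max\big(|h_t|-\tfrac\tau2,\ \tfrac{3\tau}2\big),\qquad |z_{t+1}|\le(1-c_0\varepsilon)|z_t|+c_0\varepsilon\, C_0(|h_t|+\tau).$$
These inequalities also hold for relaxed orbits. They show that the cylinder $Z(\beta)=\{|h|\le\beta,\ |z|\le2C_0\beta\}$ is forward invariant for $3\tau/2\le\beta\le\beta_0$, where $\beta_0$ is a small constant. Put $U=\Phi^{-1}(Z(\beta_0))$.

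After $O(1/\tau)$ steps we have $|h_t|\le3\tau/2$. From then on, any excess of $|z_t|$ over $\frac52C_0\tau$ shrinks by the factor $1-c_0\varepsilon$ at each step. So the orbit enters $Z(3\tau/2)$ within $O(\tau^{-2}\log(1/\tau))$ steps. This proves (a).

*Step 3: rescaling.* Put $w=\zeta/\tau$ and $N=Z(3/2)$. From now on we restart time when $w_t$ enters the fixed compact convex set $N$. Equation (2.3) becomes $w_{t+1}=G_{\sigma_t}(w_t)$, where

$$G_\sigma(w)=w-\sigma g_\tau-\frac{\lambda\tau}{4}g-\varepsilon Aw+\tau^3E_\sigma(w,\tau),\qquad g_\tau=g-\tau^2R(0,0).\tag{2.4}$$

The maps $E_\pm$ are smooth in $(w,\tau)$, including at $\tau=0$. In particular $h(w_{t+1})=h(w_t)-\sigma_t-\lambda\tau/4+O(\tau^2)$. Summing over $t$ proves (c).

Call a matrix of the form $I-\varepsilon A+O(\tau^3)$ a *step matrix*. The letter $B$ will always denote one. By (2.4), $DG_\sigma$ is a step matrix on $N$. So, as long as two relaxed orbits use the same signs, their difference satisfies

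$$v_{t+1}=B_tv_t.\tag{2.5}$$

*Step 4: products of step matrices.* Suppose $a_i<a_{i+1}$. Split $v=v'+v''$ along $e_1,\dots,e_i$ and $e_{i+1},\dots,e_n$, and put $r_i(v)=|v'|/|v''|$. Then

$$|(Bv)'|\ge(1-\varepsilon a_i)|v'|-C\tau^3|v|,\qquad |(Bv)''|\le(1-\varepsilon a_{i+1})|v''|+C\tau^3|v|.\tag{2.6}$$

For fixed $\gamma\in(0,1)$ and small $\tau$, it follows that

$$r_i(Bv)\ge(1+c\varepsilon)\,r_i(v)\quad\text{whenever }\gamma\le r_i(v)\le2/\gamma.\tag{2.7}$$

Since also $Bv-v=O(\varepsilon|v|)$, each cone $\{r_i\ge r\}$ with $\gamma\le r\le1/\gamma$ is invariant. Using $r=1$ and (2.6), we find that solutions of (2.5) satisfy

$$|v_t|\ge(1-\varepsilon a_i-C\tau^3)^t|v_0|\quad\text{if }v_0\in\operatorname{span}(e_1,\dots,e_i).\tag{2.8}$$

This is immediate for $i=n$. It follows for every $i$ by passing to the last index with the same eigenvalue.

The min-max principle now gives the lower bound in (b). The inverses of step matrices are step matrices for $-A$, and applying (2.8) to them gives the upper bound. The coordinate change and the steps before entry into $N$ alter $\log s_i(t)$ by an amount bounded in $t$. □

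## 3. Discrete gradient descent on $L_1=|y\,\phi(x)-b|$: three examples

We fit a single neuron with activation $\phi$ to a target $b>0$, working in the quadrant $x,y>0$. Changing the level of $f=y\phi(x)-b$ amounts to changing $b$, so we write $\kappa$ as a function of $b$. In the plane, when $\kappa''\neq0$, (2.2) shows that the minimum is generic exactly when the curve of minima is not tangent to $\nabla f$.

**3.1. The activation $\tanh x$.** With $u=\tanh^2x$, we have $K|_M=(1+b^2)u+b^2/u-2b^2$. This has a nondegenerate minimum at $u=b/\sqrt{1+b^2}$, and
$$\kappa=2b\sqrt{1+b^2}-2b^2,\qquad \kappa'=\frac{2(\sqrt{1+b^2}-b)^2}{\sqrt{1+b^2}}.$$
So $\kappa''<0$ for every $b>0$. The function $y^2-\sinh^2x$ is constant along $\nabla f$ and equals $-b^2$ at the minimum. Hence the minimum is generic.

By Theorem 2 below, almost every nearby orbit is chaotic at every sufficiently small step size. For $b=3/4$ one finds
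$$A=\frac4{25}\begin{pmatrix}5&-7\\-7&2\end{pmatrix},$$
and the entropy is $\frac{\sqrt{205}-7}{50}\tau^2+O(\tau^3)$.

**3.2. The activation $\sinh x$.** With $u=\sinh^2x$, we have $K|_M=u+b^2/u+b^2$. So $\kappa=2b+b^2$, with $\kappa'>0$ and $\kappa''>0$. The minima lie on the curve $y=\sinh x$. Its tangent $(1,\cosh x)$ is not parallel to $\nabla f=y(\cosh x,1)$, so they are generic. By Theorems 3 and 4, for almost every small $\tau$, all nearby orbits converge to the same long cycle.

**3.3. The activation $x$.** Here $\kappa=2b$, so the example $|xy-4|$ of [C18] lies exactly between the two cases. It can be solved directly. With $s=x+y$ and $v=x-y$,
$$s_{t+1}=(1-\tau\sigma_t)s_t,\qquad v_{t+1}=(1+\tau\sigma_t)v_t,\qquad \sigma_t=\operatorname{sgn}(s_t^2-v_t^2-16).$$
Each step multiplies $sv$ by $1-\tau^2$, so $v_t\to0$ for orbits in $U$. Consequently all limit points of $s_t$ lie in $[4(1-\tau),4(1+\tau)]$.

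Modulo $\log\frac{1+\tau}{1-\tau}$, each step adds $\log(1+\tau)$ to $\log s$. This rotation has finite order only if $(1+\tau)^i(1-\tau)^j=1$ for some positive integers $i,j$, which makes $\tau$ an algebraic integer. For every other small $\tau$, including every rational one, the limit set is the whole segment from $(1-\tau)(2,2)$ to $(1+\tau)(2,2)$.

## 4. Chaos when $\kappa$ is concave: theory

Let $\mathcal N(m)$ be the number of distinct blocks of length $m$ in the sign sequence of a single orbit. The *entropy* of the orbit is $\lim\frac1m\log\mathcal N(m)$. The limit exists by submultiplicativity, and it is unchanged by deleting finitely many steps.

**Theorem 2.** *Suppose $\kappa''(0)<0$, and let $\tau$ be sufficiently small. For Lebesgue almost every $p_0\in U$, the entropy is at least $|a_1|\tau^2/4-C\tau^3$. If $p_*$ is generic, the entropy is at most $|a_1|\tau^2/4+C\tau^3$ for every $p_0\in U$.*

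**Proof.** Put $\chi_\pm=\varepsilon|a_1|\pm C\tau^3$, with $C$ large. The two branches of (2.1) are local diffeomorphisms on $U$, so preimages of null sets are null. It is therefore enough to consider orbits starting in $N$.

*Step 1: the lower bound.* Suppose two points of $N$ lie on a line parallel to $e_1$ and have the same first $m$ signs. Their orbits stay in $N$, so by (2.8) the points are within $Ce^{-m\chi_-}$ of each other. By Fubini's theorem, the set of points with any prescribed first $m$ signs has volume at most $Ce^{-m\chi_-}$.

If an orbit has entropy less than $\chi_-$, then for some $m$ all its blocks of length $m$ belong to a list $\mathcal W$ with $|\mathcal W|<e^{m\chi_-}$. For a given list, the set of such starting points has volume at most $C|\mathcal W|^je^{-jm\chi_-}$ for every $j$, so it is null. There are countably many lists, and the lower bound follows.

*Step 2: a difference vector changes side boundedly often.* Now assume $p_*$ is generic. We claim there is $\nu=\nu(\tau)$ such that $\operatorname{sgn}h(v_t)$ changes at most $\nu$ times along any solution of (2.5).

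We may assume $v_0\ne0$. Fix a small $\gamma$. By (2.7) and the invariance of the cones, each ratio $r_i(v_t)$ lies in $[\gamma,1/\gamma)$ for only $O(1/\varepsilon)$ values of $t$.

At a time when none of the ratios lies there, let $i$ be the first index with $r_i(v_t)\ge1/\gamma$, or $i=n$ if there is none. Then $|v_t-v_t^ie_i|\le2\gamma|v_t|$. Since $h(e_i)\neq0$ and $\gamma$ is small, $|h(v_t)|\ge c|v_t|$. As $v_{t+1}-v_t=O(\varepsilon|v_t|)$, the sign does not change at this step. This proves the claim.

*Step 3: small sets have few sign sequences.* Fix $m$ and $w\in N$. For each word of length $m$, the points having a relaxed orbit that begins with that word form a closed set. Hence, for all $w'\in N$ sufficiently near $w$, the first $m$ signs $\sigma'_t$ of the orbit of $w'$ are also the signs of some relaxed orbit $(w_t)$ of $w$.

The difference $v_t=w'_t-w_t$ satisfies (2.5). If $h(w_t)\ne0$, then $\sigma'_t=\operatorname{sgn}h(w_t)$. Otherwise $\sigma'_t=\operatorname{sgn}h(v_t)$. By induction on $t$, the word $(\sigma_t')$ is thus determined by $w$ and the sequence $\operatorname{sgn}h(v_t)$. Step 2 leaves at most $2m^\nu$ possibilities.

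By compactness, there is $\delta=\delta(m,\tau)>0$ such that any subset of $N$ of diameter at most $\delta$ produces at most $2m^\nu$ words of length $m$.

*Step 4: counting.* Let $Y\subset N$ have diameter at most $\delta$, and suppose its points have the same first $m$ signs. Let $v_t$ be the difference of two orbits from $Y$. Then $|v_m|\le e^{m\chi_+}\delta$.

If $r_1(v_m)\ge1$, then $|v_m|\le\sqrt2\,|v_m^1|$. Otherwise $r_1(v_t)<1$ for all $t\le m$, and (2.6) gives
$$|v_m|\le\sqrt2\,(1-\varepsilon a_2/2)^m\delta\le\delta,$$
provided $m$ is large. So slabs of width $\delta/2$ perpendicular to $e_1$ cut the image of $Y$ into at most $4e^{m\chi_+}$ sets of diameter at most $\delta$.

Cover $N$ by $C_\delta$ sets of diameter at most $\delta$, and apply Steps 3 and 4 repeatedly. Orbits in $N$ produce at most $C_\delta(8m^\nu e^{m\chi_+})^j$ words of length $jm$. The entropy of any orbit is therefore at most $\chi_++\frac1m\log(8m^\nu)$. Let $m\to\infty$. □

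## 5. Locking when $\kappa$ is convex: theory

A word of length $\ell$ is a *$\rho$-block* if there is $\beta\in[0,1)$ such that, for each $s\le\ell$, its first $s$ letters contain exactly $\lfloor s\rho+\beta\rfloor$ plus signs. These are the words that code rotation by $\rho$.

We use the following classical facts [L02, Ch. 2]. For irrational $\rho\in(0,1)$, there are $\ell+1$ such blocks of length $\ell$. The two-sided sequences all of whose blocks are $\rho$-blocks form the Sturmian shift $\Sigma_\rho$, and every shift orbit in $\Sigma_\rho$ is dense.

**Theorem 3.** *Suppose $\kappa''(0)>0$ and $p_*$ is generic. For every sufficiently small $\tau$ there are a number $\rho=\rho(\tau)$ and a set $\Lambda$ such that every orbit starting in $U$ has limit set $\Lambda$ and satisfies $P_t/t\to\rho$. For each $\ell$, all its sufficiently late sign blocks of length $\ell$ are $\rho$-blocks, and its entropy is zero.*

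*If $\rho=j/q$ in lowest terms, all these orbits converge to one cycle, of least period $q$. If $\rho$ is irrational, $\Lambda$ is a Cantor set.*

**Proof.** We work with relaxed orbits in $N$. Since $a_1>0$, step matrices have norm at most $\theta=1-\varepsilon a_1/2$.

*Step 1: a cone.* Orient the $e_i$ so that $g^i>0$, and put
$$\mathcal C=\{v:\ -\delta v^1\le v^i\le v^1/\delta\ \text{ for }2\le i\le n\}.$$
Fix $\delta>0$ so small that $g$, $Ag$ and $A^2g$ are interior to this convex cone, and $h(v)\ge c|v|$ on it. On $\mathcal C\setminus\{0\}$, a step matrix multiplies each ratio $v^i/v^1$ by a number in $[0,1-c\varepsilon]$ and adds $O(\tau^3)$. So step matrices preserve $\mathcal C\setminus\{0\}$ when $\tau$ is small.

*Step 2: comparing two orbits.* Take two relaxed orbits $w_t,w'_t$ and an integer $k_0$. Define
$$k_t=k_0+P'_t-P_t,\qquad m_t=k_t+k_{t+1},\qquad d_t=w'_t-w_t+k_t\tilde g,\qquad u_t=h(d_t),$$
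where $\tilde g=2g_\tau+\varepsilon Ag$. The vector $d_t$ is the difference of the orbits, corrected for the extra plus steps that one of them has taken. Exchanging the orbits and negating $k_0$ negates all four quantities. The integers $k_t$ and $k_{t+1}$ differ by at most one, so $|m_t|=|k_t|+|k_{t+1}|$. We claim that

$$d_{t+1}=B_td_t+\varepsilon m_t\big(Ag+O(\tau)\big),\tag{5.1}$$
$$k_{t+1}u_t\ge0,\tag{5.2}$$
$$|u_{t+1}|\ge|u_t|+c\varepsilon|m_t|-C\varepsilon|d_t|\qquad(t\ge1).\tag{5.3}$$

For (5.1), use $\sigma'_t-\sigma_t=2(k_{t+1}-k_t)$ in (2.4) to obtain
$$d_{t+1}=(I-\varepsilon A)d_t+\varepsilon k_tA\tilde g+\varepsilon(k_{t+1}-k_t)Ag+\tau^3\big(E_{\sigma'_t}(w'_t,\tau)-E_{\sigma_t}(w_t,\tau)\big).$$
The two middle terms sum to $\varepsilon m_tAg+O(\tau^4|m_t|)$. The last is $O(\tau^3|d_t|)+O(\tau^3|m_t|)$. An error $O(\tau^3|d_t|)$ can be absorbed into $B_td_t$ by a rank one change of the matrix.

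For (5.2), suppose by symmetry that $k_{t+1}\ge1$. We have $u_t=h(w'_t)-h(w_t)+(2+O(\tau^2))k_t$, and $|h|\le3/2$ on $N$.

- If $k_t=0$, then $\sigma'_t>\sigma_t$, so $h(w'_t)\ge0\ge h(w_t)$.
- If $k_t=1$, then $\sigma'_t\ge\sigma_t$, so $h(w'_t)-h(w_t)\ge-3/2$.
- If $k_t\ge2$, we use $h(w'_t)-h(w_t)\ge-3$.

In each case $u_t\ge0$.

For (5.3), note that $h(Ag)>0$ and that (5.1) gives
$$u_{t+1}=u_t+\varepsilon m_t\big(h(Ag)+O(\tau)\big)+O(\varepsilon|d_t|).$$
This implies (5.3) if $m_tu_t\ge0$, and also if $|m_t|=O(|d_t|)$. By symmetry it remains to treat $m_t>0>u_t$. Then (5.2) forces $k_{t+1}=0$, so $k_t=m_t=1$. It follows that $u_{t-1}\ge0$ and $1\le m_{t-1}\le3$. The last display, at time $t-1$, gives $0>u_t\ge c\varepsilon-C\varepsilon|d_{t-1}|$. So $|d_{t-1}|$ is bounded below by a positive constant, and by (5.1) so is $|d_t|$. Thus $|m_t|=O(|d_t|)$ in this case too.

*Step 3: the rotation number.* Choose a positive integer $k_*$, independent of $\tau$, such that $w'-w+k_*\tilde g\in\mathcal C\setminus\{0\}$ for all $w,w'\in N$. Take $k_0=k_*$.

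Suppose $d_t\in\mathcal C\setminus\{0\}$ and $k_t\ge0$. Then $u_t>0$, so $k_{t+1}\ge0$ by (5.2), and $d_{t+1}\in\mathcal C\setminus\{0\}$ by (5.1). By induction, any two relaxed orbits satisfy $P_t\le P'_t+k_*$ for all $t$.

The maximum of $P_t$ over relaxed orbits is subadditive in $t$, and the minimum is superadditive. By Fekete's lemma they have a common growth rate $\rho$, and $t\rho$ lies between them. Hence every relaxed orbit satisfies

$$|P_t-t\rho|\le k_*.\tag{5.4}$$

*Step 4: two orbits cross only finitely often.* We claim that, for any two relaxed orbits and any $k_0$, the sequence $k_t$ is eventually nonnegative or eventually nonpositive.

Suppose it takes both signs infinitely often. Put $I_t=\sum_{s<t}m_s$. Exchanging the orbits if necessary, assume $\limsup I_t>-\infty$. Since $I_t$ is an integer, there is $t_0\ge1$ such that $I_t\le\limsup I_s$ for all $t\ge t_0$. Put
$$J_t=\max_{t_0\le s\le t}I_s-I_t,\qquad\text{so that}\qquad J_{t+1}=\max(J_t-m_t,0).$$
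Whether the limsup is finite or infinite, $J_t=0$ infinitely often. Also $J_t\ge1$ infinitely often, because $m_t<0$ infinitely often.

For a large constant $\Gamma$, consider
$$\xi_t=d_t+\varepsilon J_tAg+\Gamma\tau|u_t|\,g.$$
By (5.1),
$$\begin{aligned}\xi_{t+1}={}&(I-\varepsilon A)\xi_t+\varepsilon(m_t+J_{t+1}-J_t)Ag+\varepsilon^2J_tA^2g\\&+\Gamma\tau(|u_{t+1}|-|u_t|)g+O(\tau^3|m_t|)+O(\Gamma\tau^3|d_t|),\end{aligned}$$
with implied constants independent of $\Gamma$. By (5.3), we can write $|u_{t+1}|-|u_t|=\varepsilon\mu_t-C\varepsilon|d_t|$ with $\mu_t\ge c|m_t|$. Also $|d_t|\le2|\xi_t|+C\varepsilon J_t$ once $\Gamma\tau\le1/2$. Therefore

$$\begin{aligned}\xi_{t+1}={}&B_t\xi_t+\varepsilon(m_t+J_{t+1}-J_t)Ag\\&+\varepsilon^2J_t\big(A^2g+O(\Gamma\tau)\big)+\Gamma\tau\varepsilon\mu_t\big(g+O(1/\Gamma)\big),\end{aligned}\tag{5.5}$$

where $B_t=I-\varepsilon A+O(\Gamma\tau^3)$. First fix $\Gamma$ large, and then take $\tau$ small. Then $B_t$ is a step matrix. The other three terms lie in $\mathcal C$, because their scalar coefficients are nonnegative.

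Iterate (5.5) from $t_0$. The contribution of $\xi_{t_0}$ tends to zero, and all other contributions lie in $\mathcal C$. At a sufficiently late time with $J_t\ge1$, the contribution of $\xi_{t_0}$ is absorbed by $\varepsilon^2J_t(A^2g+O(\Gamma\tau))$, which lies at distance at least $c\varepsilon^2$ from the boundary of $\mathcal C$. Hence $\xi_t\in\mathcal C\setminus\{0\}$ for all large $t$.

Now take a large $t$ with $J_t=0$. Then $u_t+\Gamma\tau|u_t|=h(\xi_t)>0$, so $u_t>0$ and $k_{t+1}\ge0$. Moreover $J_t=0$ implies $m_{t-1}\ge0$, and hence $k_t\ge0$. Thus $m_t\ge0$ and $J_{t+1}=0$. So $J$ vanishes from then on, a contradiction.

*Step 5: the signs.* For integers $q\ge1$ and $j$, apply Step 4 to $w'_t=w_{t+q}$, with $k_t=P_{t+q}-P_t-j$. By (5.4) and telescoping,
$$\sum_{t<T}k_t=T(q\rho-j)+O(q).$$
Hence $k_t$ is eventually nonnegative if $j<q\rho$, eventually nonpositive if $j>q\rho$, and eventually zero if $j=q\rho$. It follows that, for each $q$,

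$$|P_{t+q}-P_t-q\rho|<1\quad\text{for all large }t.\tag{5.6}$$

Fix $\ell$. For large $t$, the numbers $P_{t+s}-P_t-s\rho$, for $0\le s\le\ell$, differ pairwise by less than one. If $\beta$ is their maximum, then $P_{t+s}-P_t=\lfloor s\rho+\beta\rfloor$. So all late blocks are $\rho$-blocks.

*Step 6: the limit set.* Suppose $\rho=j/q$ in lowest terms. By (5.6) the signs are eventually periodic, with least period $q$, so the entropy is zero. The number $\beta$ above is a multiple of $1/q$, and its $q$ possible values give shifts of one periodic sequence.

Relaxed orbits with the same signs approach each other at rate $\theta^t$. Applying this to an orbit and its shift by $q$ gives convergence to a cycle. Applying it to two suitably shifted orbits shows that the cycle is unique. Its least period is $q$, since $\sigma_t$ can be read off from $w_{t+1}-w_t$.

Suppose $\rho$ is irrational. By Step 5 the entropy is at most $\frac1\ell\log(\ell+1)$ for every $\ell$, so it is zero. Let $\Omega$ be the set of two-sided sequences that are limits of $(w_{t+s},\sigma_{t+s})_s$ as $t\to\infty$. These are relaxed orbits in $N$. Their signs form a nonempty closed invariant subset of $\Sigma_\rho$, hence all of it. By contraction, a two-sided relaxed orbit in $N$ is determined by its signs. So $\Omega$ is a copy of $\Sigma_\rho$ that does not depend on the starting point, and $\Lambda$ is the set of its positions at time zero.

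For each $\ell$, the set $\Lambda$ is covered by $\ell+1$ sets of diameter $C\theta^\ell$, so it is totally disconnected. An isolated point of $\Lambda$ would have an open preimage in $\Omega$, so some relaxed orbit would visit it twice. That would give a cycle, and $\rho$ would be rational by (5.4). Thus $\Lambda$ is a Cantor set. □

It remains to see which step sizes give a cycle.

**Theorem 4.** *In the setting of Theorem 3, suppose also that $\lambda=\kappa'(0)\neq0$. Then $\rho$ is continuous and monotone on some interval $(0,\tau_0)$. The step sizes there with irrational $\rho$ form an uncountable set whose closure has Hausdorff dimension zero. Outside this closure, $\rho$ is locally constant and the common limit cycle has period*
$$q\ge\frac4{|\lambda|\tau}-C.$$

**Proof.** If $\tau_i\to\tau>0$, a subsequence of corresponding orbits in $N$ converges, with its signs, to a relaxed orbit for $\tau$. The uniform bound (5.4) then forces $\rho(\tau_i)\to\rho(\tau)$.

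By (2.4), $\partial_\tau G_\sigma=-\frac\lambda4g+O(\tau)$. So for small $\tau,\tau'$ with $\lambda\tau'\le\lambda\tau$, the vector $b=G^{\tau'}_\sigma(w)-G^\tau_\sigma(w)$ satisfies

$$b\in\mathcal C,\qquad h(b)\ge c|\tau'-\tau|.\tag{5.7}$$

Repeat Step 3 of the preceding proof, with $w'_t$ using the step size $\tau'$. Equation (5.1) gains a term in $\mathcal C$, and (5.2) is unchanged. Hence $\rho(\tau')\ge\rho(\tau)$.

Theorem 1(c) gives $\rho=\frac12-\frac{\lambda\tau}8+O(\tau^2)$. So $\rho$ is nonconstant and takes uncountably many irrational values. When $\rho=j/q$, the inequality $|j/q-\frac12|\ge\frac1{2q}$ gives the bound on $q$.

For the dimension, restrict to $\tau\ge\tau_1>0$, where one contraction rate $\theta<1$ serves for all $\tau$. Fix $\ell$, and suppose $\rho(\tau)$ is irrational. The signs are not eventually periodic, so some $\rho(\tau)$-block $W$ of length $\ell$ occurs followed by each of the two signs. Orbit segments with signs $W$ end within $C\theta^\ell$ of each other, and they end on both sides of $h=0$. So they all end in $\{|h|\le C\theta^\ell\}$.

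Suppose $\tau$ and $\tau'$ yield the same $W$, with $\lambda\tau'\le\lambda\tau$. The difference of two such segments satisfies $v_{t+1}=B_tv_t+b_t$, with $b_t$ as in (5.7). Since step matrices preserve $\mathcal C$,
$$C\theta^\ell\ge h(v_\ell)\ge c|\tau'-\tau|-C\theta^\ell.$$
Hence each $W$ accounts for a set of step sizes of diameter $O(\theta^\ell)$.

A $\rho$-block of length $\ell$ is determined by the position of $(\rho,\beta)\in[0,1]^2$ relative to the $O(\ell^2)$ lines $s\rho+\beta=j$, where $0\le s\le\ell$ and $0\le j\le\ell+1$. So there are $O(\ell^4)$ such blocks over all $\rho$. The step sizes $\tau\ge\tau_1$ with irrational $\rho$ are therefore covered, for each $\ell$, by $O(\ell^4)$ closed intervals of length $O(\theta^\ell)$. Their closure has dimension zero, and we may let $\tau_1\to0$ along a sequence.

Off the closure, $\rho$ is continuous and rational, hence locally constant. □

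## 6. Discussion

Near $p_*$, the secondary descent of [C18] is governed by the restriction of $A$ to the tangent space of $M$. The final motion depends on all of $A$. A minimum of $K$ on $M$ can be a saddle of $K-\lambda f$ in the ambient space. The bouncing then keeps the iterates within $O(\tau)$ of the saddle, while its unstable direction pulls nearby runs apart.

The limiting paths of the first two phases do not reveal which ending will occur. Near $M$, replacing $f$ by $f+\alpha f^3$ preserves the zero set, the gradient flow lines and $K|_M$. But it adds $12\alpha K(p_*)$ to $\kappa''(0)$, so either sign can be arranged.

Our results are local, and they leave open the general borderline case $\kappa''(0)=0$. At nongeneric minima, which symmetry can produce, Theorem 1 and the lower bound in Theorem 2 still apply. We have not proved the upper bound or the locking theorems there.
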